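\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{innercustomthm}{Theorem}
\newenvironment{customthm}[1]{\renewcommand\theinnercustomthm{#1}\innercustomthm}{\endinnercustomthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\cl}[1]{\lceil #1\rceil}

\title{\textbf{The Balinski-Young Theorem with a Guaranteed Seat:\\ The Least Probability of a Quota Violation\\ for Three States}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many legislatures promise every state at least one seat. Under this promise, even three states cannot always be kept within quota by a method that avoids the population paradox. The frequency of the resulting quota violations has been computed for the classical divisor methods. This paper asks how small that frequency can be made by any method.

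For three states, a guaranteed seat, and uniformly distributed population shares, we prove that the least probability of a quota violation among methods that are population monotone at house size $M$ is $(1+o(1))/(M\ln^2M)$ as $M\to\infty$. The lower bound comes from a random chain of censuses that almost always contains a violation. It is matched, constant included, by an explicit modification of the Huntington-Hill method. By comparison, every divisor method with $d(0)=0$ and $s\le d(s)\le s+1$ violates quota with probability of order at least $1/M$, and the guaranteed seat alone forces only $3/M^2$. The sharp constant is also found for every bounded density of population shares that is continuous at the vertices of the simplex.
\end{abstract}

\section{Introduction}

An apportionment method turns populations into whole numbers of seats. Two standard demands are the \emph{quota rule}, that each state be less than one seat away from its proportional share, and \emph{population monotonicity}, that no state lose a seat to a more slowly growing state. By the Balinski-Young Theorem these demands conflict for four or more states \citep{BY}. For three states the Webster method meets both, but it may leave a state unrepresented. Once every state must receive a seat, the conflict returns.

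\citet{WC25} classify the three-state quota violations of the classical divisor methods and give formulas for their probability. For uniform population shares and $100$ seats they obtain $0.08210$, $0.00376$ and $0.00328$ for the Adams, Dean and Huntington-Hill methods, the three that guarantee a seat. How much lower can such probabilities go without a paradox? Is a classical method close to the best? We answer both questions for large houses. The least probability is asymptotic to $1/(M\ln^2M)$, where $M$ is the number of seats, and the classical methods miss it by a factor of order at least $\ln^2M$.

Throughout, monotonicity compares censuses at the same house size. This matters because of a peculiarity of three states. Under their standing assumptions, \citet[Appendix~A]{BY} show that population monotone methods are divisor methods, but three states are an exception to the version of their theorem with a fixed house size. Our construction uses this extra freedom, and our lower bound shows that it cannot be used further.

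The closest earlier work is \citet{WC25} and its sequel \citep{WC26}, which studies violations caused by a guaranteed seat in five divisor methods. \citet{Janson} computes limiting violation probabilities for linear divisor methods. These papers evaluate given methods and do not optimize over methods. In the other direction, \citet{GPP} and \citet{Varshney} remove the regularity assumptions from the impossibility theorem for five and four states. The latter paper names a fixed house size, a positive minimum, and the frequency of violations as further problems; here all three are treated together for three states. Our construction draws on the description of divisor methods by separable convex optimization \citep{GP}. It replaces separability by the rhombus inequalities of hives \citep{KT}, whose exchange property is known as M-convexity \citep{Murota}.

\section{Preliminary Notation and Definitions}

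Three states with positive populations $p_1,p_2,p_3$ share $M\ge3$ seats. The \emph{standard quotas} $q_i=Mp_i/(p_1+p_2+p_3)$ form a point of the simplex
\[
S_M=\{q\in\mathbb{R}_{>0}^3: q_1+q_2+q_3=M\}.
\]
\emph{Area} on $S_M$ means Lebesgue measure in any two of the coordinates, so $S_M$ has area $M^2/2$.

\begin{definition}[Method]
An \emph{apportionment} is a vector $a\in\mathbb{Z}^3$ with $a_1+a_2+a_3=M$ and every $a_i\ge1$. A \emph{method} is a measurable map $A$ from $S_M$ to apportionments.
\end{definition}

Thus every method in this paper guarantees a seat. State $i$ has a \emph{lower quota violation} if $a_i<\fl{q_i}$, equivalently $q_i\ge a_i+1$. It has an \emph{upper quota violation} if $a_i>\cl{q_i}$, equivalently $q_i\le a_i-1$.

\begin{definition}[Population Monotonicity]
A method $A$ is \emph{population monotone} if, whenever $a=A(q)$ and $a'=A(q')$ satisfy $a_i'<a_i$ and $a_j'>a_j$, we have
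\[
q_j'/q_i'>q_j/q_i .
\]
It is \emph{population monotone up to ties} if this holds with $\ge$ in place of $>$.
\end{definition}

The lower bound will assume only the weaker property, and the construction will have the stronger one.

A \emph{divisor method} with $d(0)=0$ gives each state one seat. It then awards the remaining seats one at a time, each to a state maximizing $q_i/d(s_i)$, where $s_i$ is the number of seats that the state holds so far. The Adams, Dean and Huntington-Hill methods use $d(s)=s$, $\frac{2s(s+1)}{2s+1}$ and $\sqrt{s(s+1)}$. The modified Webster and Jefferson methods use $s+\frac12$ and $s+1$ for $s\ge1$. All five satisfy $s\le d(s)\le s+1$.

Finally, put $L=\ln M$ and define the \emph{corners} of the simplex by
\[
C_i=\{q\in S_M: q_i\ge M-M/\sqrt L\},\qquad i=1,2,3.
\]

\section{Results}

The main theorem is listed first, followed by its two halves and a comparison with divisor methods.

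\begin{customthm}{\ref{main}}[Least Probability of a Quota Violation]
Let $(q_1/M,q_2/M)$ have a fixed bounded density $f$ that is continuous at the three vertices of the simplex, with values $f_1,f_2,f_3$ there. As $M\to\infty$, the infimum of the probability of a quota violation over population monotone methods is
\[
\left(\frac{f_1+f_2+f_3}{6}+o(1)\right)\frac1{M\ln^2M}.
\]
For uniform quotas this is $(1+o(1))/(M\ln^2M)$.
\end{customthm}

\begin{customthm}{\ref{lower}}[Lower Bound]
For every method that is population monotone up to ties, the quota violations in each corner have area at least $(\frac16-o(1))M/\ln^2M$. The error term does not depend on the method.
\end{customthm}

\begin{customthm}{\ref{upper}}[Matching Construction]
For large $M$, the method $A^*$ of Definition~\ref{method} is population monotone. Its quota violations have area at most $(\frac16+o(1))M/\ln^2M$ in each corner, and area $o(M/\ln^2M)$ outside the corners.
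\end{customthm}

\begin{customthm}{\ref{divisor}}[Divisor Methods]
Let $M\ge3000$ and let the quotas be uniform. Every divisor method with $d(0)=0$ and $s\le d(s)\le s+1$ violates quota with probability at least $1/(400M)$, even if $d$ depends on $M$.
\end{customthm}

\section{Background Information}

\subsection{Assumptions}
Limits are taken as $M\to\infty$, and $M$ is assumed large wherever an asymptotic estimate is used. Methods need not be symmetric. We write $x_+=\max\{x,0\}$, and $e_1,e_2,e_3$ are the unit vectors. When $i,j,k$ name states in one formula, they are distinct unless we say otherwise.

\subsection{Introductory Lemmas and Definitions}

The first lemma gives the cost of the guaranteed seat when monotonicity is not required.

\begin{lemma}[Unavoidable Violations]\label{unavoidable}
An apportionment within quota exists if and only if every $q_i<M-1$. For uniform quotas, this fails with probability $3/M^2$.
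\end{lemma}

\begin{proof}
Since $\sum\cl{q_i}\ge M$, such an apportionment exists exactly when $\sum\max\{1,\fl{q_i}\}\le M$. This holds if no quota is below $1$. It also holds if exactly one is, since then $\sum\fl{q_i}\le M-1$. If $q_1,q_2<1$, it holds exactly when $q_3<M-1$. The three excluded triangles have area $\frac12$ each.
\end{proof}

A single function governs both halves of the main theorem. Define
\[
\varphi(z)=1-z+\tfrac12\ln z\quad(0<z\le1),\qquad \varphi(z)=0\quad(z\ge1).
\]

\begin{lemma}\label{phi}
There is $z_*\in(0,\frac12)$ such that $\varphi<0$ on $(0,z_*)$ and $\varphi>0$ on $(z_*,1)$. On $(0,1)$ we have $\varphi\le\frac12$, $\;2|\varphi(z)|\le1+\ln(1/z)$, and $z\varphi'(z)=\frac12-z$. Moreover,
\[
\int_0^1\varphi\,dz=0,\qquad \int_0^1z\varphi\,dz=\frac1{24},\qquad \int_0^1\varphi\ln z\,dz=\frac14,\qquad \int_0^1\varphi^2\,dz=\frac1{12}.
\]
\end{lemma}

\begin{proof}
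On $(0,1]$ the function is strictly concave and at least $\frac12\ln z$. It tends to $-\infty$ at $0$, vanishes at $1$, and has maximum $\frac12(1-\ln2)$ at $\frac12$. The first three integrals are $\frac12-\frac12$, $\;\frac16-\frac18$ and $-\frac34+1$. The last is $\int\varphi\cdot(1-z+\frac12\ln z)\,dz=0-\frac1{24}+\frac18$.
\end{proof}

\section{Structure and Probability of Quota Violations in Population Monotone Methods}

We first find finite sets of censuses on which a violation must occur. Choosing such a set at random then bounds the area of the violations from below.

\subsection{Motivating Example}

Let $M=10$. The populations $(10,180,810)$ have quotas $(0.1,1.8,8.1)$, so the only apportionment within quota is $(1,1,8)$. The same is true of $(180,10,810)$. Now consider $(179,179,810)$. Compared with the first census, state 2 has shrunk relative to both other states, so it cannot gain a seat. Compared with the second, the same holds for state 1. Hence state 3 receives $8$ seats, although its quota is below $7$. Each of these censuses has an apportionment within quota, yet a population monotone method violates quota on at least one of them.

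\subsection{The Staircase Test}

To lengthen this example, use the coordinates
\[
u=\frac{Mq_1}{q_1+q_3},\qquad v=\frac{Mq_2}{q_2+q_3},
\]
which identify $S_M$ with $(0,M)^2$. They increase strictly with $q_1/q_3$ and $q_2/q_3$ respectively. The inverse map is
\[
q_1=\frac{u-uv/M}{1-uv/M^2},\qquad q_2=\frac{v-uv/M}{1-uv/M^2}.
\]
Its Jacobian is $1+o(1)$ uniformly on $C_3$, where $u/M$ and $v/M$ tend to $0$. The sum $s=q_1+q_2$ satisfies
\begin{equation}\label{seq}
s\le u+v,\qquad s=u+v-\frac{2uv}{M}+\frac{suv}{M^2}.
\end{equation}

\begin{lemma}[Staircase Test]\label{stair}
Let $A$ be population monotone up to ties. Let $P_0,\dots,P_{2N}$ be points along which $u$ strictly increases and $v$ strictly decreases. If
\begin{equation}\label{test}
\sum_{m\text{ even}}\cl{s(P_m)}-\sum_{m\text{ odd}}\fl{s(P_m)}<2,
\end{equation}
then state 3 has a quota violation at one of the points.
\end{lemma}

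\begin{proof}
Along the sequence, state 1 strictly grows relative to both other states, and state 2 strictly shrinks relative to both. Hence $a_1$ never decreases and $a_2$ never increases. For odd $m$ this gives $a_1(P_m)+a_2(P_m)\le a_1(P_{m+1})+a_2(P_{m-1})$. Summing over odd $m$,
\[
\sum_{m\text{ even}}(a_1+a_2)(P_m)-\sum_{m\text{ odd}}(a_1+a_2)(P_m)\ge a_1(P_0)+a_2(P_{2N})\ge2 .
\]
If state 3 were within quota at every point, then $\fl s\le a_1+a_2\le\cl s$ at every point, contradicting \eqref{test}.
\end{proof}

\subsection{A Random Staircase}

Fix a small $\varepsilon>0$. Error terms in this subsection may depend on $\varepsilon$. Put
\[
J^+=[z_*,1],\qquad J^-=[\varepsilon,z_*-\varepsilon],\qquad I^\pm=\int_{J^\pm}|\varphi|\,dz.
\]
By Lemma~\ref{phi}, $I^-\le I^+$. For $k\ge1$ and each sign, choose $(z_k^\pm,\eta_k^\pm)$ independently and uniformly from
\[
\{(z,\eta):z\in J^\pm,\ 0<\eta<2|\varphi(z)|\}.
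\]
Thus $z_k^\pm$ has density $|\varphi|/I^\pm$ on $J^\pm$. Given $z_k^\pm$, the variable $\eta_k^\pm$ is uniform with mean $|\varphi(z_k^\pm)|$. Set
\[
Y_k=2z_k^+-2z_k^-+\eta_k^++\eta_k^-,\qquad \mu=\E\ln\frac{z_1^+}{z_1^-},\qquad \nu=\E Y_1,\qquad r=1-\frac\nu\mu-3\varepsilon .
\]
None of these depends on $M$. As $\varepsilon\to0$, Lemma~\ref{phi} gives
\begin{equation}\label{limits}
I^-\to I^+,\qquad \mu\to\frac1{4I^+},\qquad \nu\to\frac1{I^+}\Big(\frac2{24}+\frac1{12}\Big)=\frac1{6I^+},\qquad r\to\frac13 .
\end{equation}
Take $\varepsilon$ small enough that $0<r<1$.

The approximate positions of the points alternate between hyperbolas. Choose $\ln V_0$ independently and uniformly from $[L-\frac74\ln L,\ L-\frac54\ln L]$. For $k\ge1$ define $U_k,V_k$ by
\[
U_kV_{k-1}=z_k^+M/L,\qquad U_kV_k=z_k^-M/L .
\]
Then $V_{k-1}/V_k=z_k^+/z_k^-$ and $U_{k+1}/U_k=z_{k+1}^+/z_k^-$. So each of $\ln U_k$ and $-\ln V_k$ is a random walk whose steps are independent, have mean $\mu$, and lie between two positive constants.

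Let $N$ be the first $k$ with $U_k\ge ML^{-7/4}$. Since $z_*L^{1/4}\le U_1\le L^{3/4}$, we always have $N=O(L)$, and $N/L\to1/\mu$ in probability by the law of large numbers. Also $U_N=O(ML^{-7/4})$, so
\begin{equation}\label{range}
z_*L^{1/4}\le U_k,\,V_{k-1}\le ML^{-5/4}\qquad(1\le k\le N).
\end{equation}

It remains to choose the fractional parts. Take further independent uniform variables $u_0\in(0,r)$ and $\xi,\xi'\in(0,\varepsilon)$. With $\gamma=L^{-9/8}$, put $\theta_0^-=-\xi$, $\theta_N^-=-\xi'$, and
\[
\theta_k^+=\frac{2z_k^++\eta_k^+}{L}+\gamma\quad(1\le k\le N),\qquad
\theta_k^-=\frac{2z_k^--\eta_k^-}{L}-\gamma\quad(1\le k<N).
\]
Define $v_0,u_1,v_1,\dots,u_N,v_N$ in this order. Their integer parts are $\fl{u_k}=\fl{U_k}$ and $\fl{v_{k-1}}=\fl{V_{k-1}}$ for $1\le k\le N$, and $\fl{v_N}=0$. Their fractional parts are determined by
\begin{equation}\label{cong}
u_k+v_k\equiv\theta_k^-\quad(0\le k\le N),\qquad u_k+v_{k-1}\equiv\theta_k^+\quad(1\le k\le N)\pmod1 .
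\end{equation}
In $(u,v)$ coordinates, the staircase is
\[
P_{2k}=(u_k,v_k),\qquad P_{2k-1}=\Big(u_k-\frac1M,\ v_{k-1}-\frac1M\Big).
\]
By \eqref{range}, the gaps between consecutive $U_k$, and between consecutive $V_k$, tend to infinity in the range used. So, almost surely, $u$ strictly increases and $v$ strictly decreases along the staircase, and all its points lie in $C_3$.

\begin{lemma}\label{passes}
The random staircase satisfies \eqref{test} with probability $1-o(1)$. For $0<m<2N$, the fractional part of $s(P_m)$ lies in $(0,\frac12)$ if $m$ is odd and in $(\frac12,1)$ if $m$ is even.
\end{lemma}

\begin{proof}
By \eqref{range}, at each $P_m$ with $0<m<2N$ we have $uv/M=z/L+O(L^{-5/4})$, where $z$ is the corresponding $z_k^\pm$. Then \eqref{seq} gives
\begin{align*}
s(P_{2k-1})&=(u_k+v_{k-1}-\theta_k^+)+\eta_k^+/L+\gamma+O(L^{-5/4})&&(1\le k\le N),\\
s(P_{2k})&=(u_k+v_k-\theta_k^-)-\eta_k^-/L-\gamma+O(L^{-5/4})&&(1\le k<N).
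\end{align*}
The first bracket in each line is an integer by \eqref{cong}, and $\gamma$ exceeds the error term. This proves the second claim, and shows that the brackets equal $\fl{s(P_{2k-1})}$ and $\cl{s(P_{2k})}$. For $k=0$ and $k=N$, we have $\cl{s(P_{2k})}\le u_k+v_k-\theta_k^-$ because $s\le u+v$ and $\theta_k^-<0$.

The sum in \eqref{test} therefore telescopes, and is at most
\[
u_0+v_N+\sum_{k=1}^N\theta_k^+-\sum_{k=0}^N\theta_k^-\le r+1+2\varepsilon+\frac1L\sum_{k=1}^NY_k+o(1).
\]
The $Y_k$ are bounded, independent and identically distributed, and $N/L\to1/\mu$ in probability. So the right side converges in probability to $r+1+2\varepsilon+\nu/\mu=2-\varepsilon$.
\end{proof}

The next lemma shows that the points are spread thinly.

\begin{lemma}\label{spread}
For every measurable set $B$ in the $(u,v)$ plane, of Lebesgue measure $|B|$,
\[
\E\,\#\{m:P_m\in B\}\le\frac{1+o(1)}{2r\mu I^-}\cdot\frac{L^2}{M}\,|B|,
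\]
uniformly in $B$.
\end{lemma}

\begin{proof}
We bound the density of the measure on the left on each unit square $[i,i+1)\times[j,j+1)$, where $i$ and $j$ now denote integers.

First, uniformly in $i,j\ge1$,
\begin{equation}\label{renewal}
\sum_{k\ge0}\Prob(\fl{V_k}=j)\le\frac{1+o(1)}{\mu j},\qquad
\sum_{k\ge1}\Prob(\fl{U_k}=i)\le\frac{1+o(1)}{\mu i}.
\end{equation}
Indeed, $\ln V_0$ is uniform on an interval of length $T=\frac12\ln L$ and is independent of the walk $W_k=\ln(V_0/V_k)$. So the sum over $k$ of the densities of $\ln V_k$ at any point is $1/T$ times the expected number of visits of $W$ to some interval of length $T$. Restarting the walk at its first visit and using Wald's identity bounds this number by $(T+O(1))/\mu$. Integrating over $[\ln j,\ln(j+1))$ gives the first bound. The second is the same, since given $z_1^+$, the starting point $\ln U_1$ is uniform on an interval of length $T$ and independent of the later steps.

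Now consider the odd points, ignoring their common translation by $(-1/M,-1/M)$. Condition on $V_0$ and all the $z_k^\pm$, which fixes $N$ and all integer parts. Fix $k\le N$, and condition also on all remaining variables except $u_0$ and $\eta_k^+$. By \eqref{cong}, modulo $1$,
\[
v_{k-1}\equiv-u_0+\text{constant},\qquad u_k+v_{k-1}\equiv\eta_k^+/L+\text{constant}.
\]
The map $(u,v)\mapsto(v,u+v)$ preserves measure on $(\mathbb{R}/\mathbb{Z})^2$. Hence $(u_k,v_{k-1})$ has conditional density at most $L/(2r|\varphi(z_k^+)|)$ on its unit square. The odd points together thus have density at most
\[
\frac L{2r}\sum_{k\ge1}\E\left[\frac{\mathbf 1\{\fl{U_k}=i,\ \fl{V_{k-1}}=j\}}{|\varphi(z_k^+)|}\right].
\]
The variable $z_k^+$ is independent of $V_{k-1}$ and has density $|\varphi|/I^+$. Given $V_{k-1}<j+1$, the condition $\fl{U_k}=i$ confines it to an interval of length at most $(j+1)L/M$. So the last display is at most
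\[
\frac{L}{2r}\cdot\frac{(j+1)L}{I^+M}\sum_{k\ge0}\Prob(\fl{V_k}=j)\le\frac{1+o(1)}{2r\mu I^+}\cdot\frac{L^2}M .
\]
Here we used \eqref{renewal}, and the fact that only squares with $j\ge z_*L^{1/4}-1$ are visited.

For the even points $P_{2k}$ with $0<k<N$, exchange the roles of the two coordinates. Now $u_k\equiv u_0+\text{constant}$ and $u_k+v_k\equiv-\eta_k^-/L+\text{constant}$, and $z_k^-$ is independent of $U_k$. This gives the same bound with $I^-$ in place of $I^+$. By Lemma~\ref{passes}, these points and the odd points lie in two fixed disjoint sets. Their combined density is therefore bounded by the larger of the two bounds.

Finally, given $V_0$ and the $z_k^\pm$, each of $P_0$ and $P_{2N}$ has density at most $1/(r\varepsilon)$ on its unit square. Since $V_0,U_N\ge ML^{-7/4}$, \eqref{renewal} shows that these two points have density $O(L^{7/4}/M)=o(L^2/M)$.
\end{proof}

Combining Lemmas~\ref{stair}, \ref{passes} and \ref{spread} gives the lower bound.

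\begin{theorem}[Lower Bound]\label{lower}
For every method that is population monotone up to ties, the quota violations in each corner have area at least $(\frac16-o(1))M/\ln^2M$. The error term does not depend on the method.
\end{theorem}

\begin{proof}
Let $B$ be the set of violations in $C_3$, in $(u,v)$ coordinates. The staircase, whose distribution does not depend on the method, meets $B$ with probability $1-o(1)$. Hence $|B|\ge(2r\mu I^--o(1))M/L^2$. The same bound holds for the area, since the Jacobian is $1+o(1)$. By \eqref{limits}, $2r\mu I^-\to\frac16$ as $\varepsilon\to0$. Relabeling the states gives the other corners.
\end{proof}

\section{Structure and Probability of Quota Violations in an Asymptotically Optimal Method}

\subsection{Definition of the Method}

Put $\Lambda=L-\frac12\ln L$ and $\lambda=\Lambda-3$, and define
\[
h(w)=\frac{\min\{w_+,\Lambda\}}{2\Lambda},\quad H(w)=\int_0^wh(t)\,dt,\quad
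g(z)=\frac{\varphi(z)}\Lambda,\quad G(z)=\int_1^zg(t)\,\frac{dt}t .
\]
For $x\in[1,\infty)^3$, let
\[
w_i=\ln\frac{x_jx_k}{Mx_i},\qquad z_i=\frac{\lambda x_jx_k}{M},\qquad
\Phi(x)=\sum_{i=1}^3\Big(\ln\Gamma(x_i)+\tfrac12\ln x_i+H(w_i)+G(z_i)\Big).
\]

\begin{definition}\label{method}
$A^*(q)$ is the apportionment $a$ that maximizes $\sum_ia_i\ln q_i-\Phi(a)$. In case of a tie, take the lexicographically first maximizer.
\end{definition}

Apart from ties, $A^*$ is symmetric in the states. Without $H$ and $G$ it would be the Huntington-Hill method, since $\ln\Gamma(x)+\frac12\ln x$ increases by $\ln\sqrt{s(s+1)}$ between $x=s$ and $x=s+1$.

\subsection{Population Monotonicity}

Let $\Delta=\{x\in[1,\infty)^3:\sum x_i=M\}$. On $\Delta$, the function $\Phi$ has a Lipschitz gradient and is twice continuously differentiable away from finitely many curves.

\begin{lemma}[Rhombus Inequalities]\label{rhombus}
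For each $k$, we have $D_k:=(\partial_i-\partial_k)(\partial_j-\partial_k)\Phi\ge0$ almost everywhere on $\Delta$.
\end{lemma}

\begin{proof}
By symmetry take $k=3$, and apply $\mathcal D=(\partial_1-\partial_3)(\partial_2-\partial_3)$ to each term of $\Phi$. The Huntington-Hill terms contribute
\[
\sum_{m\ge0}\frac1{(x_3+m)^2}-\frac1{2x_3^2}\ge\int_{x_3}^\infty\frac{dt}{t^2}=\frac1{x_3},
\]
because the trapezoid rule overestimates the integral of a convex function. Next,
\[
\mathcal DH(w_3)=h'(w_3)\Big(\frac1{x_1}+\frac1{x_3}\Big)\Big(\frac1{x_2}+\frac1{x_3}\Big)+\frac{h(w_3)}{x_3^2}\ge0 .
\]
Since $w_1+w_2=2\ln(x_3/M)<0$, at most one of $H(w_1),H(w_2)$ contributes. Suppose $w_1>0$. Then $x_1<x_2$ and $w_1\le\ln x_3\le x_3$, so
\[
\mathcal DH(w_1)=-h'(w_1)\Big(\frac1{x_1}+\frac1{x_3}\Big)\Big(\frac1{x_2}-\frac1{x_3}\Big)-\frac{h(w_1)}{x_3^2}
\ge-\frac1{2\Lambda x_1x_2}-\frac1{2\Lambda x_3}.
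\]
The case $w_2>0$ gives the same bound.

The term $G(z_3)$ offsets the first of these two losses. We have $\mathcal DG(z_3)=(\frac12-z_3)/(\Lambda x_1x_2)$ if $z_3<1$, and $\mathcal DG(z_3)=0$ if $z_3>1$. In both cases,
\[
\mathcal DG(z_3)-\frac1{2\Lambda x_1x_2}\ge-\frac{z_3}{\Lambda x_1x_2}=-\frac{\lambda}{\Lambda M}\ge-\frac\lambda{\Lambda x_3}.
\]
Finally, $|zg'(z)|\le1/(2\Lambda)$ and $g\le1/(2\Lambda)$, so
\[
\mathcal DG(z_1)=-\frac{z_1g'(z_1)}{x_3}\Big(\frac1{x_2}-\frac1{x_3}\Big)-\frac{g(z_1)}{x_3^2}\ge-\frac1{\Lambda x_3},
\]
and likewise for $z_2$. Adding the contributions gives $D_3\ge(\Lambda-\frac12-\lambda-2)/(\Lambda x_3)>0$.
\end{proof}

\begin{lemma}\label{monotone}
$A^*$ is population monotone.
\end{lemma}

\begin{proof}
Let $a=A^*(q)$ and $a'=A^*(q')$, with $a_i'<a_i$ and $a_j'>a_j$. Put $\mathbf v=e_j-e_i$ and $\mathbf r=a'-a-\mathbf v$. Both $a+\mathbf v$ and $a'-\mathbf v$ are apportionments. Since $r_j\ge0\ge r_i$ and $\mathbf r=r_j(e_j-e_k)+|r_i|(e_k-e_i)$, Lemma~\ref{rhombus} gives
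\[
\partial_{\mathbf r}\partial_{\mathbf v}\Phi=r_jD_j+|r_i|D_i\ge0
\]
almost everywhere on $\Delta$. The Lipschitz function $\partial_{\mathbf v}\Phi$ is thus nondecreasing along almost every segment of $\Delta$ in direction $\mathbf r$, and by continuity along all of them. Compare its values at $a+t\mathbf v$ and $a+\mathbf r+t\mathbf v$, and integrate over $0\le t\le1$. This gives the middle inequality in
\[
\ln\frac{q_j}{q_i}\le\Phi(a+\mathbf v)-\Phi(a)\le\Phi(a')-\Phi(a'-\mathbf v)\le\ln\frac{q_j'}{q_i'} .
\]
The outer inequalities hold because $a$ and $a'$ are maximizers.

If the two ends were equal, then $a+\mathbf v$ would tie with $a$ at $q$, and $a'-\mathbf v$ would tie with $a'$ at $q'$. One of these two competitors is lexicographically earlier than the apportionment chosen, a contradiction.
\end{proof}

\subsection{Calculation of the Feasible Regions}

Call $\{q:A^*(q)=a\}$ the \emph{cell} of $a$. On each cell, $A^*$ behaves like a divisor method in which each state has its own rounding threshold. These thresholds are approximately
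\[
\delta_i(x)=x_i\,\partial_i\Big(\Phi-\sum_m\ln\Gamma(x_m)\Big)=\tfrac12-h(w_i)+h(w_j)+h(w_k)+g(z_j)+g(z_k).
\]
Each $\delta_i$ is Lipschitz in $(\ln x_1,\ln x_2,\ln x_3)$ with constant $O(1/L)$.

\begin{lemma}[Rounding Thresholds]\label{thresholds}
Let $1\le x_1\le x_2\le x_3$ and $M-1\le\sum x_i\le M$. With $h=h(w_1)$ and $g=g(z_3)$,
\[
(\delta_1,\delta_2,\delta_3)=\big(\tfrac12-h+g,\ \tfrac12+h+g,\ \tfrac12+h\big),\qquad
h+|g|\le\min\Big\{\frac12,\ \frac{\ln(M/x_1)}{2\Lambda}\Big\}.
\]
In particular, $0\le\delta_i\le1$.
\end{lemma}

\begin{proof}
The formula holds because $w_2,w_3\le0$ and $z_1,z_2\ge\lambda/4>1$. If $z_3\ge1$, then $g=0$, and the bound follows from $w_1\le\ln(M/x_1)$. If $z_3<1$, then $w_1\le\ln(x_2/x_1)$ and Lemma~\ref{phi} give
\[
2\Lambda(h+|g|)\le\ln\frac{x_2}{x_1}+1+\ln\frac M{\lambda x_1x_2}=L+1-\ln\lambda-2\ln x_1\le\Lambda-2\ln x_1,
\]
which implies the bound.
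\end{proof}

For a vector $b$ of positive integers with sum $M-1$, let $d_i(b)=\exp(\Phi(b+e_i)-\Phi(b))$. Then
\[
\ln d_i(b)=\ln b_i+\int_0^1\frac{\delta_i(b+te_i)}{b_i+t}\,dt .
\]
By the mean value theorem for integrals, $d_i(b)=b_i(1+1/b_i)^\delta$, where $\delta=\delta_i(x)\in[0,1]$ for some $x$ between $b$ and $b+e_i$. Hence $b_i\le d_i(b)\le b_i+1$, and Taylor's theorem gives
\begin{equation}\label{taylor}
b_i+\delta-\frac{\delta(1-\delta)}{2b_i}\le d_i(b)\le b_i+\delta .
\end{equation}

For an apportionment $a$, define $\alpha_i,\beta_i\in[0,1]$ by
\[
\alpha_i=a_i-d_i(a-e_i),\qquad \beta_i=\max_{j\ne i,\ a_j\ge2}d_i(a-e_j)-a_i,
\]
with $\alpha_i=1$ if $a_i=1$, and $\beta_i=0$ if the maximum is over the empty set. As for the divisor methods of \citet{WC25}, the violations are confined to triangles.

\begin{lemma}[Area of the Violations in a Cell]\label{triangle}
In the cell of $a$, the lower quota violations of state $i$ have area at most $\kappa_i(\alpha_j+\alpha_k-1)_+^2$, and its upper quota violations have area at most $\kappa_i(\beta_j+\beta_k-1)_+^2$, where
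\[
\kappa_i=\min\Big\{\frac12,\ \frac{a_i+2}M\Big\}.
\]
Moreover, every $q$ in the cell satisfies, with $p=q_i/M$,
\begin{equation}\label{excess}
-(1-p)\alpha_i-p(\beta_j+\beta_k)\le q_i-a_i\le(1-p)\beta_i+p(\alpha_j+\alpha_k).
\end{equation}
\end{lemma}

\begin{proof}
Let $q$ be in the cell. If $a_j\ge2$, comparing $a$ with $a-e_j+e_i$ gives $d_j(a-e_j)/q_j\le d_i(a-e_j)/q_i$. It follows that $(a_j-\alpha_j)/q_j\le(a_i+\beta_i)/q_i$ for all $i$ and $j$, equal or not. So for $t=\max_j(a_j-\alpha_j)/q_j$,
\[
\sigma_m:=tq_m-a_m\in[-\alpha_m,\beta_m]\qquad(m=1,2,3).
\]
Since $\sum\sigma_m=(t-1)M$, we have $q_i-a_i=(1-p)\sigma_i-p(\sigma_j+\sigma_k)$, an identity familiar from divisor methods \citep{Janson}. This proves \eqref{excess}. In particular, $|q_i-a_i|\le2$.

Suppose $q_i\ge a_i+1$. Then $tq_i\le q_i$, so $t\le1$, and therefore
\[
q_j\ge a_j-\alpha_j,\qquad q_k\ge a_k-\alpha_k,\qquad q_j+q_k\le a_j+a_k-1 .
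\]
This region is empty if $\ell=\alpha_j+\alpha_k-1<0$. Otherwise it is a right triangle with legs $\ell$ and area $\ell^2/2$. By \eqref{excess}, also $0\le q_i-a_i-1\le\ell(a_i+2)/M$, which confines $q$ to a strip of the triangle of area at most $\ell^2(a_i+2)/M$.

If instead $q_i\le a_i-1$, then $t\ge1$, so $q_j\le a_j+\beta_j$, $\;q_k\le a_k+\beta_k$ and $q_j+q_k\ge a_j+a_k+1$. The same two estimates apply with $\ell=\beta_j+\beta_k-1$.
\end{proof}

\subsection{Total Area of the Violations}

Let $\rho(a)$ be the least nonnegative number such that
\[
\alpha_i\le1-\delta_i(a)+\rho(a),\qquad \beta_i\le\delta_i(a)+\rho(a)\qquad(i=1,2,3).
\]
Let $g_a$ be the value of $g$ in Lemma~\ref{thresholds} when $x$ is the increasing rearrangement of $a$. The next two lemmas sum the squares of these quantities over all apportionments.

\begin{lemma}\label{rho}
We have $\rho(a)=O(1/\min_ia_i)$ and $\sum_a\rho(a)^2=O(M/L^{9/4})$.
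\end{lemma}

\begin{proof}
By symmetry assume $a_1\le a_2\le a_3$. Put $y=\Lambda-w_1(a)$. Since $a_3\ge M/3$,
\begin{equation}\label{ey}
e^y\le\frac{3Ma_1}{\sqrt L\,a_2}.
\end{equation}
The points $x$ that arise when \eqref{taylor} is applied to $\alpha_i$ and $\beta_i$ satisfy $x_m\ge1$ and $|x_m-a_m|\le1$. Hence $|\ln(x_m/a_m)|\le\min\{\ln2,\,2/a_1\}$ for each $m$.

Suppose $y\le-3$. Then $w_1>\Lambda$ at $a$ and at all these points. So the first coordinate is strictly the smallest, $h=\frac12$, and Lemma~\ref{thresholds} forces $g=0$. Thus $(\delta_1,\delta_2,\delta_3)=(0,1,1)$ at all of them. As $a_2,a_3\ge2$, we get $\alpha=(1,0,0)$ and $\beta=(0,1,1)$, so $\rho(a)=0$.

Suppose $y>-3$. The Lipschitz bound gives $\delta_i(x)=\delta_i(a)+O(1/(La_1))$. By Lemma~\ref{thresholds}, each of $\delta_1(a)$, $1-\delta_2(a)$ and $1-\delta_3(a)$ is at most $1-2h\le y_+/\Lambda$. Therefore $\delta_i(x)(1-\delta_i(x))=O((1+y_+)/L)$. By \eqref{taylor}, the quantity
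\[
O\Big(\frac{1+y_+}{La_1}\Big)
\]
bounds $\beta_i-\delta_i(a)$ from above, and also $\alpha_i-1+\delta_i(a)$ when $a_i\ge2$. When $a_i=1$ we have $a_1=1$, and by symmetry $\alpha_i-1+\delta_i(a)=\delta_1(a)\le y_+/\Lambda$. So the displayed quantity bounds $\rho(a)$.

Since $y_+=O(L)$ by \eqref{ey}, the first claim follows. In both cases we also have $\rho(a)=O(e^{y/4}/(La_1))$, so \eqref{ey} gives
\[
\sum_a\rho(a)^2=O\Big(\frac{M^{1/2}}{L^{9/4}}\sum_{a_1\ge1}a_1^{-3/2}\sum_{a_2\le M}a_2^{-1/2}\Big)=O\Big(\frac M{L^{9/4}}\Big).\qedhere
\]
\end{proof}

\begin{lemma}\label{gsum}
Every cell with $g_a\ne0$ lies in a corner. The sum of $g_a^2$ over the cells lying in any one corner is $(\frac1{12}+o(1))M/L^2$.
\end{lemma}

\begin{proof}
Put $K=M/\lambda$. If $g_a\ne0$, the two smallest entries of $a$ have product less than $K$, and hence sum less than $K+1$. Since $|q_i-a_i|\le2$, the cell lies in the corner of the remaining state. So the sum for one corner is
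\[
\frac1{\Lambda^2}\sum_{m,m'\ge1}\varphi\Big(\frac{mm'}K\Big)^2=\frac K{\Lambda^2}\sum_{m\le K}\frac{R(m/K)}m,\qquad\text{where } R(\tau)=\tau\sum_{m'\ge1}\varphi(\tau m')^2 .
\]
On $(0,1]$, the function $\varphi^2$ is continuous and is dominated by the decreasing integrable function $(1+\ln(1/z))^2$. So the Riemann sums $R(\tau)$ are bounded, and they tend to $\int_0^1\varphi^2\,dz=\frac1{12}$ as $\tau\to0$. The sum over $m\le K$ is therefore $(\frac1{12}+o(1))\ln K$. Finally, $K\ln K/\Lambda^2=(1+o(1))M/L^2$.
\end{proof}

\begin{theorem}[Matching Construction]\label{upper}
For large $M$, the method $A^*$ of Definition~\ref{method} is population monotone. Its quota violations have area at most $(\frac16+o(1))M/\ln^2M$ in each corner, and area $o(M/\ln^2M)$ outside the corners.
\end{theorem}

\begin{proof}
Monotonicity is Lemma~\ref{monotone}. For each apportionment, label the states so that $a_1\le a_2\le a_3$, and write $g=g_a$ and $\rho=\rho(a)$. We apply Lemmas~\ref{thresholds} and \ref{triangle} to each state.

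\emph{The smallest state.} Its violations have area at most $2(a_1+2)/M$ in each cell. So the cells with $a_1\le M^{1/3}$ contribute $O(M^{2/3})$ in total. In the other cells it has no violation. Indeed, there $\rho=o(1)$ and $\alpha_1,\beta_1\le\frac12+h+|g|+\rho\le\frac56+o(1)$. If $a_1\le M/20$, then \eqref{excess} gives $|q_1-a_1|\le\frac56+\frac1{10}+o(1)<1$. If $a_1>M/20$, then $h+|g|=o(1)$, so every $\alpha_i$ and $\beta_i$ is at most $\frac12+o(1)$. As $a_1\le M/3$, \eqref{excess} then gives $|q_1-a_1|\le\frac23+o(1)<1$.

\emph{The middle state.} Since $\delta_1+\delta_3=1+g$, its violations have area at most $2\kappa_2(|g|+2\rho)^2$. If $g\ne0$, then $a_2<M/\lambda$, so $\kappa_2=O(1/L)$. The area is thus $O(g^2/L+\rho^2)$. By Lemmas~\ref{rho} and \ref{gsum}, the total over all cells is $o(M/L^2)$.

\emph{The largest state.} Since $\delta_1+\delta_2=1+2g$, its violations have area at most
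\[
\tfrac12(2\rho-2g)_+^2+\tfrac12(2\rho+2g)_+^2\le2g^2+4|g|\rho+4\rho^2 .
\]
The last two terms sum to $o(M/L^2)$, by the same lemmas and the Cauchy-Schwarz inequality. The first term occurs only for cells lying in a corner, and sums to $(\frac16+o(1))M/L^2$ in each.
\end{proof}

\section{The Least Probability and a Comparison with Divisor Methods}

Theorems~\ref{lower} and \ref{upper} together give the main result.

\begin{theorem}[Least Probability of a Quota Violation]\label{main}
Let $(q_1/M,q_2/M)$ have a fixed bounded density $f$ that is continuous at the three vertices of the simplex, with values $f_1,f_2,f_3$ there. As $M\to\infty$, the infimum of the probability of a quota violation over population monotone methods is
\[
\left(\frac{f_1+f_2+f_3}{6}+o(1)\right)\frac1{M\ln^2M}.
\]
For uniform quotas this is $(1+o(1))/(M\ln^2M)$.
\end{theorem}

\begin{proof}
The density of $q$ with respect to area is $O(M^{-2})$ everywhere, and is $(f_i+o(1))M^{-2}$ uniformly on $C_i$. Theorem~\ref{lower} now gives the lower bound for every method, and Theorem~\ref{upper} shows that $A^*$ meets it. For uniform quotas, $f=2$.
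\end{proof}

The method $A^*$ does not depend on $f$. The theorem covers both models of independent populations simulated by \citet{WC25}. Exponential populations give uniform quotas. Populations uniform on $(0,1000)$ give the shares $x=q/M$ the density $1/(3\max_ix_i^3)$, so the least probability in that model is $(1+o(1))/(6M\ln^2M)$.

The last theorem shows that adjusting the rounding points of a divisor method within the intervals $[s,s+1]$ cannot reach this rate. Its constant is not optimized.

\begin{theorem}[Divisor Methods]\label{divisor}
Let $M\ge3000$ and let the quotas be uniform. Every divisor method with $d(0)=0$ and $s\le d(s)\le s+1$ violates quota with probability at least $1/(400M)$, even if $d$ depends on $M$.
\end{theorem}

\begin{proof}
The function $d$ is nondecreasing, and the output of the method satisfies $q_i\,d(a_j-1)\le q_j\,d(a_i)$. For an integer $k$ with $2\le k+1\le M/100$, consider the triangles
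\[
E_k=\{q_1>0,\ q_2>k+0.7,\ q_1+q_2<k+1\},\qquad F_k=\{q_1,q_2<k+0.65,\ q_1+q_2>2k+1\}.
\]
Each has area $0.045$. If some point of $E_k$ has no violation, then $a_3\ge M-k-1$ and $a_2\le k$ there, so
\[
d(k)\ge\frac{q_2\,d(a_3-1)}{q_3}\ge q_2\,\frac{M-k-2}{M-k}\ge k+0.7-\frac2{99}>k+0.675 .
\]
If some point of $F_k$ has no violation, then $a_3\le M-2k-1$ there, and $a_i\ge k+1$ for $i=1$ or $i=2$, so
\[
d(k)\le\frac{q_i\,d(a_3)}{q_3}\le q_i\,\frac{M-2k}{M-2k-2}\le k+0.65+\frac1{49}<k+0.675 .
\]
Hence one of the two triangles consists entirely of violations. The triangles are disjoint as $k$ and the choice of the largest state vary. So the violations have area at least $0.135(M/100-2)\ge M/800$. Dividing by $M^2/2$ completes the proof.
\end{proof}

\section{Conclusion and Next Steps}

For three states with a guaranteed seat and uniform quotas, the least probability of a quota violation depends on the class of methods as follows.

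\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Class of methods & Least probability & Reference\\ \hline
All methods & $3/M^2$ & Lemma~\ref{unavoidable}\\
Population monotone at house size $M$ & $(1+o(1))/(M\ln^2M)$ & Theorem~\ref{main}\\
Divisor methods with $s\le d(s)\le s+1$ & at least $1/(400M)$ for $M\ge3000$ & Theorem~\ref{divisor}\\ \hline
\end{tabular}
\end{center}

Informally, the logarithm has a simple source. When one state holds almost all the population, the rounding errors of the other two must nearly cancel. The guaranteed seat rounds a tiny state up, so the other small state must be rounded down. These roles have to reverse as $\ln(q_1/q_2)$ runs from about $-L$ to $L$. The method $A^*$ spreads the reversal evenly over that range, and the staircase shows that no method does better to first order.

The results are asymptotic, and their error terms decay slowly. We do not claim that $A^*$ improves on the Huntington-Hill method at the size of any existing legislature, and the exact optimum for moderate $M$ remains to be found. We also make no claim about how $A^*$ behaves when $M$ changes. It is natural to ask whether the same rate can be reached by methods that in addition never take a seat from a state when the house grows. Finally, densities that vanish or blow up at the vertices, such as symmetric Dirichlet densities other than the uniform one, call for a separate analysis.

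\end{document}
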